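# Ideal Words from Low Redundancy: Compositional Structures in Near-Optimal Contrastive Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Trager et al. observed that CLIP embeds a composite caption as an approximate sum of "ideal words," and showed that exact sums correspond to conditional independence in the distribution defined by the model. We give conditions under which the training objective forces this structure. We study the population CLIP loss over all pairs of unit-norm encoders. In our main setting, each image has $r\ge3$ true words for each of $k$ factors, and captions use these words in a balanced and sufficiently random way. The distribution of images is arbitrary, and the words of a caption need not be conditionally independent. For every optimal model with inverse temperature $\beta$ and dimension $d\ge4\beta+2$, the captions of a random image are decomposable up to mean squared error $O((R+\Delta+1)/\beta+\beta/d)$. Here $R$ is the information shared by complementary captions of one image, and $\Delta$ measures accidental word matches between unrelated pairs. The constant does not depend on the vocabularies or on $k$, and the linear dependence on $R/\beta$ is optimal. The ideal words may depend on the image, and in topic models they depend only on the topic. We also prove a version for complete captions under moderate word-replacement noise.

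## 1. Introduction

A text encoder is free to represent "a red car" by a vector unrelated to the one for "a red bike." Trained encoders make little use of this freedom. Trager et al. [18] found that CLIP [15] embeddings of composite captions are close to sums $u_0+u_{z_1}+\dots+u_{z_k}$ with one vector per factor, and called these vectors *ideal words*.

The same work proved that, when the image embeddings span the space, such a decomposition is exact precisely if the model makes the factors conditionally independent given an image. This accounts for a trained model if the data are conditionally independent and the model fits them exactly. Its authors pointed out difficulties with both conditions. Real factors need not be independent, and the embedding dimension is too small for an exact fit, a limitation known as the softmax bottleneck [23]. The question is thus why a model that cannot fit its data should spend its limited capacity on sums of words.

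We answer this question for data in which different descriptions of one image share little information. Suppose that $r$ captions together mention each true word of an image once. A good image embedding must be close to all $r$ caption embeddings. We show that the softmax loss gives only limited credit for anything that one of these captions predicts about the next. The unpredictable parts are orthogonal in mean square, so a near-optimal image embedding must be their normalized sum. But the words can be regrouped into $r$ captions in many ways, and almost every regrouping must then give nearly the same sum. Only approximately decomposable embeddings have this property.

Our results concern global optima and near-optima of the loss with infinitely many negatives, over unrestricted unit-norm encoders. The contributions are the following.

- We characterize decomposability, in a stable way, as invariance under regrouping words into $r\ge 3$ captions (Section 3).
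- For balanced and sufficiently random partial captions, and every distribution of images, we bound the contrastive score of any model in terms of its distance from decomposability. As a result, the captions of a typical image have decomposable optimal embeddings when the redundancy and the accidental matches are small compared with $\beta$, and $\beta$ is small compared with $d$. A second theorem treats complete but noisy captions (Section 4).
- We apply these results to arbitrary sufficiently large sets of scenes, with a dimension that grows barely faster than the logarithm of the vocabulary size. We also show that the dependence on redundancy cannot be improved, even for conditionally independent data (Section 5).

## 2. Related Work

Linear analogies in word embeddings have been explained through factorizations of co-occurrence statistics [1, 2]. The correspondence in [18] was extended to general interaction structures in [19], for models that represent their distribution accurately. Jiang et al. [11] obtain linear representations in a latent binary model from matching log-odds and from the implicit bias of gradient descent. Korchinski et al. [13] derive analogies from the spectrum of a model with independent attributes. Uselis et al. [20] show that transfer and stability requirements on linear readouts imply additive, orthogonal representations on binary grids. We assume neither an accurate fit nor any generalization property.

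Unconstrained feature models describe optimal embeddings directly. Zhao et al. [24] study the max-margin limit of next-token prediction without a rank constraint, and solve it for fully symmetric supports. Nguyen et al. [14] study hierarchical structure in CLIP with the image embeddings held fixed. Baptista et al. [4] treat low-rank contrastive learning with linear encoders and Gaussian data. Representations with more features than dimensions have been studied with a prescribed linear encoder [8] and through retrieval margins [3]. To our knowledge, no published result derives approximate decomposability from the CLIP objective over all encoders, under a bottleneck and without symmetry or independence of the images.

Spectral analyses of contrastive learning use the singular values of the joint distribution [10]. In particular, Betser et al. [5] bound alignment by the maximal correlation of the two views. Such a bound is vacuous here, since a single shared bit makes the maximal correlation equal to one. Our inequalities charge that bit only $\log 2$. For independent variables, the constant $1/\sqrt r$ below is the classical maximal correlation between a sum and one of its $r$ terms [6].

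The proofs use several standard tools: the Efron–Stein decomposition [7], the relation between contrastive losses and entropic transport [17], random projections [12], total correlation and its dual [22, 9], and Sen's inequality for products of projections [16].

## 3. Decomposable Embeddings and Partitions

We begin with geometry. Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$ be a finite set of captions, with $k\ge2$. We call the elements of $\mathcal Z_i$ the *words* of the $i$-th factor. All logarithms are natural, and proofs are in the Appendix.

**Definition 1** (Defect). Following [18], a map $u:\mathcal Z\to\mathbb R^d$ is *decomposable* if it has the form $u_z=u_0+u_{z_1}+\dots+u_{z_k}$. Given a product distribution $\mu$ on $\mathcal Z$, the *defect* of $u$ is
$$D_\mu(u)=\min_{\tilde u\ \text{decomposable}}\ \mathbb E_{z\sim\mu}|u_z-\tilde u_z|^2 .$$
We write $D(u)$ when $\mu$ is uniform.

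The minimum is attained by the ideal words of [18], and $D$ is the measure of compositionality used in that paper's experiments.

Consider now the grid $[r]^k$. A *partition* is an ordered $r$-tuple $(c^1,\dots,c^r)$ of grid points such that $(c^1_i,\dots,c^r_i)$ is a permutation of $[r]$ for every $i$. In other words, it is a list of $r$ captions that uses each word once. The sum of a decomposable map over a partition is always the same. The converse holds in a stable form, with a constant that does not depend on $k$.

**Lemma 2** (Partition test). *Let $r\ge3$, and let $g:[r]^k\to\mathbb R^d$ have mean $\bar g$. For a uniformly random partition and any $v\in\mathbb R^d$,*
$$\mathbb E\Big|\frac1{\sqrt r}\sum_{j=1}^r g(c^j)-v\Big|^2\ \ge\ |\sqrt r\,\bar g-v|^2+\tfrac34D(g).$$

A *table* is an array $y=(y_{ij})$ with $i\in[k]$, $j\in[r]$ and $y_{ij}\in\mathcal Z_i$. Repeated entries are allowed. A table determines a grid of captions $y(c)=(y_{1c_1},\dots,y_{kc_k})$, and we write $u\circ y$ for the map $c\mapsto u_{y(c)}$. Decomposability on random grids implies decomposability on all of $\mathcal Z$.

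**Lemma 3** (From grids to vocabularies). *Suppose that the entries of a random table $Y$ are independent and $Y_{ij}\sim\mu_i$. Then, for $\mu=\mu_1\otimes\dots\otimes\mu_k$ and every $u$,*
$$\mathbb E\,D(u\circ Y)\ \ge\ (1-1/r)^2D_\mu(u).$$

## 4. Decomposable Embeddings in Contrastive Models

Let $(Z,Y)\sim p$ be a caption and an image, both taking finitely many values. A *model* assigns unit vectors $u_z,v_y\in\mathbb R^d$ to all captions and images. At inverse temperature $\beta>0$, its *score* is
$$S(u,v)=\beta\,\mathbb E\langle u_Z,v_Y\rangle-\tfrac12\,\mathbb E_Y\log\mathbb E_{Z'}e^{\beta\langle u_{Z'},v_Y\rangle}-\tfrac12\,\mathbb E_Z\log\mathbb E_{Y'}e^{\beta\langle u_Z,v_{Y'}\rangle},\tag{1}$$
where $Z'$ and $Y'$ are independent draws from the marginals. Up to an additive constant, $-S$ is the symmetric CLIP loss in the limit of infinitely many negatives [21, 4]. A model is *$\tau$-optimal* if its score is within $\tau$ of the maximum over all models in $\mathbb R^d$.

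We need two facts about the score. The first says that a model gets credit only for separating true pairs from any other pairing that is cheap in information. We write $I(Q)$ for the mutual information of a pair with law $Q$.

**Lemma 4.** *If $Q$ has the same marginals as $p$, then every model satisfies*
$$S(u,v)\le\beta\big(\mathbb E_p\langle u_Z,v_Y\rangle-\mathbb E_Q\langle u_Z,v_Y\rangle\big)+I(Q).$$

The second bounds the cost of the bottleneck, independently of the number of captions and images.

**Lemma 5.** *Let $(a,b)$ be a model of any dimension with $\langle a_z,b_y\rangle\ge0$ for all $z,y$. If $d\ge4\beta+2$, then some model in $\mathbb R^d$ has score at least $S(a,b)-4\beta^2/(d-2)-2$.*

### Partial captions

Fix $r\ge3$. Each image $y$ has a table, also written $y$, whose entries we call its *true* words. Different images may have the same table. We make no assumption on the distribution of images.

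Given $Y=y$, a captioner draws a partition $(c^1,\dots,c^r)$, which yields the captions $Z^j=y(c^j)$. The training caption is $Z=Z^1$. The law of the partition may depend on $y$ in any way, subject to two conditions:

1. It is invariant under reordering the $r$ captions.
2. It gives every partition at least $\alpha$ times its uniform probability, for some fixed $\alpha\in(0,1]$.

The first condition makes the entries of each row equally likely to be mentioned. When $\alpha=1$, the words are chosen independently. For small $\alpha$ they can be almost perfectly correlated given the image. For instance, when $k=2$, Birkhoff's theorem shows that $c^1$ can have any law with uniform marginals and all probabilities at least $\alpha/r^2$.

We measure the data by two numbers. The *redundancy* is the total correlation per caption,
$$R=\frac1r\sum_{j=1}^r I(Z^j;Z^1,\dots,Z^{j-1}).$$
For the second, let $N(z,y)$ be the number of words of $z$ that are true of $y$. The *collision cost* at strength $h$ is
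$$\Delta(h)=\tfrac12\,\mathbb E_Y\log\mathbb E_{Z'}e^{hN(Z',Y)}+\tfrac12\,\mathbb E_Z\log\mathbb E_{Y'}e^{hN(Z,Y')}.$$

We measure a model by
$$\mathcal E(u,v)=\mathbb E\,D(u\circ Y)+\mathbb E\,|v_Y-\sqrt r\,\bar u_Y|^2,$$
where $\bar u_y$ is the mean of $u\circ y$. The first term is the error of the ideal word approximation on the $r^k$ true captions of an image. The second compares the image embedding with the center of that grid.

**Theorem 6** (Emergence of ideal words). *In the setting above, every model in every dimension satisfies*
$$S(u,v)\ \le\ R+\frac{\beta}{\sqrt r}\Big(1-\frac{\alpha}{4r}\,\mathcal E(u,v)\Big).\tag{2}$$
*Set $h=\beta/(k\sqrt r)$. If $d\ge4\beta+2$, then every $\tau$-optimal model in $\mathbb R^d$ satisfies*
$$\mathcal E(u,v)\ \le\ \frac{4r^{3/2}}{\alpha}\left(\frac{R+\Delta(h)+2+\tau}{\beta}+\frac{4\beta}{d-2}\right).\tag{3}$$

A small value of $\mathcal E$ cannot come from collapsing the captions of an image to one point. It implies $|\bar u_Y|^2\approx1/r$, so the centered ideal words carry about a fraction $1-1/r$ of the squared norm.

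To prove (2), we apply Lemma 4 to the pairing in which an image is matched with a guess of its $j$-th caption, made from the previous $j-1$. On average this pairing costs at most $R$. Subtracting it turns the caption embeddings into martingale differences, whatever the distribution of images.

### Complete but noisy captions

A similar conclusion holds when each image has just one true word per factor. Let $\pi$ be an arbitrary distribution on $\mathcal Z$, and identify an image with its description $Y\sim\pi$. To *redraw* a word is to resample it from its conditional law under $\pi$ given the other words. The caption $Z$ is obtained from $Y$ by redrawing each word at the times of an independent rate-one Poisson process, for a time $t$. Errors are thus plausible in context, and each word is left untouched with probability $e^{-t}$.

For $A\subseteq[k]$, let $(K_Au)_z$ be the expected embedding after the words of $z$ in $A$ are redrawn once each, in a fixed order. This is the average over factors that defines ideal words in [18], adapted to a dependent distribution. The role of redundancy is played by the dual total correlation
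$$R'=H(Y)-\sum_{i=1}^kH(Y_i\mid Y_{-i}).$$

**Theorem 7.** *Let $0<t\le1/2$ and $d\ge4\beta+2$. For every $\tau$-optimal model in $\mathbb R^d$ and every split $[k]=A\sqcup B$,*
$$\mathbb E_\pi|u-K_Au-K_Bu|^2+\mathbb E_\pi|v-K_Av-K_Bv|^2\le\frac{11e^t}{t}\left(\frac{R'+\Delta(\beta/k)+2+\tau}{\beta}+\frac{4\beta}{d-2}\right).\tag{4}$$
*If $\pi$ is a product distribution, then $R'=0$, and $D_\pi(u)+D_\pi(v)$ is at most twice the right-hand side.*

For attribute–object pairs ($k=2$), the two averages are $\mathbb E[u\mid z_1]$ and $\mathbb E[u\mid z_2]$. In this case (4) gives a single set of ideal words, even when attributes and objects are dependent. For larger $k$ and dependent $\pi$, the average $K_Au$ may retain some dependence on the replaced words, because they serve as context for the first replacements.

Both theorems need the collision cost to be small. This holds when most phrases are rare. We may set aside any collection of words as *common*, such as the head of a Zipf distribution.

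**Lemma 8** (Rare words). *Consider either setting, with $r=1$ in the second. Let $b\ge0$. Suppose that any $m$ words from distinct factors, none of them common, are all true of $Y$ with probability at most $e^bq^m$. Let $\eta$ be the expected fraction of factors in which some common word is true of $Y$. Then*
$$\Delta(h)\le b+krq\,e^h+\eta kh.$$

For fixed $r,\alpha,t$, the bounds are therefore small when $\eta$ is small and
$$\text{redundancy}+b+k\ \ll\ kh\ \le\ k\log\frac1{rq},\qquad d\gg kh .$$

## 5. Examples

**Arbitrary sets of scenes.** The following consequence of Theorem 6 requires no structure in the distribution of images beyond a bound on its largest probability.

**Corollary 9.** *Fix $r\ge3$ and $\alpha$. Suppose that each factor has $n\ge r^4$ words and that no table has probability greater than $e^bn^{-kr}$. Let $\beta=k\sqrt r\log(n/r^2)$ and $d\ge4\beta+2$. Then every optimal model satisfies*
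$$\mathcal E(u,v)\le C(r,\alpha)\Big(\frac{b+k}{k\log n}+\frac{k\log n}{d}\Big).$$
*If both terms tend to zero, then the optimal score is $(1-o(1))I(Z;Y)$.*

For example, an adversary may discard all but a fraction $n^{-o(k)}$ of the tables and choose images uniformly from the rest. Ideal words still emerge. The dimension only needs to be large compared with $k\log n$, whereas there are $kn$ words.

The temperature in the corollary is a natural one. The score never exceeds $I(Z;Y)$, and by (2) no model with $\beta$ smaller by a fixed factor can approach this value.

**Topic models.** Suppose that, given a latent topic $\theta$ with $m$ possible values, the entries of the table are independent and $Y_{ij}\sim\mu^\theta_i$. If $\alpha=1$, the captions $Z^j$ are independent given $\theta$, so $R\le\log m$. For any $\alpha$, Lemma 3 gives
$$\mathbb E_\theta\,D_{\mu^\theta}(u)\le\tfrac94\,\mathcal E(u,v).$$
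The ideal words then depend only on the topic. With a single topic, one set of ideal words serves for all captions.

For near-optimal models, some dependence on context is unavoidable. Take $k=2$ and vocabularies $[n]$ with $n$ even, and let a uniformly random topic fix the parity of the words in each row. Modify the bag-of-words model (6) by giving each word two orthogonal vectors, selected by the parity of the other row. Inner products stay the same on true pairs and do not increase elsewhere, so the score does not decrease. However, the defect on all of $\mathcal Z$ becomes $(1-1/n)/2$.

**Dependent languages.** In Theorem 7, suppose that each factor has $n$ words and that $\pi(z_i\mid z_{-i})\le\kappa/n$ always. Then $R'\le k\log\kappa$. For $\beta=k\log(n/\kappa)$, Lemma 8 gives $\Delta(\beta/k)\le k$. For fixed $t$ and $\tau$, the error in (4) thus tends to zero as $n\to\infty$, provided that $\kappa=n^{o(1)}$ and $d/(k\log n)\to\infty$.

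**Redundant words.** Finally, the redundancy term in (3) is necessary. In the next result, a fraction $\varepsilon$ of the images have a proper name. A caption that contains the name already determines the image, so its other word adds nothing, and the optimal embedding reflects this.

**Proposition 10** (Optimality). *Fix $\varepsilon\in(0,1]$, $k=2$, $r=3$ and $\alpha=1$. For arbitrarily large $\beta$ there is a distribution of images with $R\le8\varepsilon\beta+3$ and $\Delta(h)\le1$ such that, in every dimension $d\ge\beta^2+2$, every optimal model has*
$$\mathbb E\,D(u\circ Y)\ge\varepsilon/300 .$$

Since $\alpha=1$, the words in this example are conditionally independent given the image. Together with Corollary 9, this shows that conditional independence of the *data* is neither necessary nor sufficient for approximate decomposability of the optimal normalized model.

## 6. Conclusion

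We have shown that, for two models of captioning, the contrastive objective itself produces ideal words when words are rare and carry little redundant information. The argument applies to every distribution of images and to all near-optimal encoders, in dimensions far below the size of the vocabulary.

Several restrictions remain. We treat the population loss, and say nothing about small batches or about whether gradient descent finds a near-optimum. Theorem 6 requires equally likely true words, and the same number of them in every factor. The bounds give no information when $\beta$ is far above the information in a caption, or when the redundancy is comparable to $\beta$. We have not estimated $R$ on real data. Doing so would test the suggestion of Theorem 6 and Proposition 10 that departures from linearity are concentrated on redundant expressions.

# Supplementary Material

## A. Proofs

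For a random vector, $\|\cdot\|$ denotes the $L^2$ norm. Under a product distribution, let $E_i$ be the operator that averages over the $i$-th coordinate. Every map $g$ has the orthogonal decomposition
$$g=\sum_{T\subseteq[k]}g_T,\qquad g_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,g .$$
The decomposable maps are those with $g_T=0$ for all $|T|\ge2$. Hence the defect equals $\sum_{|T|\ge2}\|g_T\|^2$.

**Proof of Lemma 2.** For $j\ne l$, the pairs $(c^j_i,c^l_i)$ are independent over $i$, and each is a uniform pair of distinct elements of $[r]$. If $\varphi$ has mean zero on $[r]$, then
$$\mathbb E[\varphi(c^l_i)\mid c^j_i]=\omega\,\varphi(c^j_i),\qquad\omega=-\frac1{r-1}.$$
It follows that $\mathbb E[g_T(c^l)\mid c^j]=\omega^{|T|}g_T(c^j)$. The vector $r^{-1/2}\sum_jg(c^j)$ therefore has mean $\sqrt r\,\bar g$ and variance
$$\sum_{T\ne\emptyset}\big(1+(r-1)\omega^{|T|}\big)\|g_T\|^2=\sum_{|T|\ge2}\big(1-\omega^{|T|-1}\big)\|g_T\|^2 .$$
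Since $-1/2\le\omega<0$, each coefficient on the right is at least $3/4$. ∎

**Proof of Lemma 3.** For a function $\varphi$ on $\mathcal Z_i$, consider the random function $j\mapsto\varphi(Y_{ij})$ on $[r]$. The expected square of its mean and the expectation of its variance are quadratic forms in $\varphi\in L^2(\mu_i)$. They are given, respectively, by the operators
$$E_i+\tfrac1r(I-E_i)\qquad\text{and}\qquad\big(1-\tfrac1r\big)(I-E_i).$$
The rows are independent, so these forms multiply as tensor products. For every $U\subseteq[k]$ we obtain
$$\mathbb E\|(u\circ Y)_U\|^2=\sum_{T\supseteq U}(1-1/r)^{|U|}r^{-|T\setminus U|}\|u_T\|^2 .$$
Sum over $|U|\ge2$. The coefficient of $\|u_T\|^2$ is the probability that a binomial variable with parameters $|T|$ and $1-1/r$ is at least $2$. For $|T|\ge2$, this is at least $(1-1/r)^2$. ∎

**Proof of Lemma 4.** For each $y$, the Gibbs variational inequality gives
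$$\log\mathbb E_{Z'}e^{\beta\langle u_{Z'},v_y\rangle}\ge\beta\,\mathbb E_{Q(\cdot\mid y)}\langle u_Z,v_y\rangle-\mathrm{KL}\big(Q(\cdot\mid y)\,\|\,p_Z\big).$$
The average of the right-hand side over $y$ is $\beta\,\mathbb E_Q\langle u_Z,v_Y\rangle-I(Q)$. The other logarithmic term in (1) has the same lower bound. ∎

**Proof of Lemma 5.** Let $m=d-2$, and let $\Gamma$ be a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries. For a unit vector $a$, put $\hat a=\Gamma a/\max(1,|\Gamma a|)$. Complete the vectors $\hat a_z$ to unit length using one extra coordinate, and the vectors $\hat b_y$ using another. This gives a random model in $\mathbb R^d$ with inner products $\langle\hat a_z,\hat b_y\rangle$.

Fix unit vectors $a,b$ with $s=\langle a,b\rangle\ge0$. We have $\mathbb E|\hat a-\Gamma a|^2\le\mathbb E(|\Gamma a|^2-1)^2=2/m$, and likewise for $b$. By Cauchy–Schwarz,
$$\beta\,\mathbb E\langle\hat a,\hat b\rangle\ge\beta s-2\beta\sqrt{2/m}\ge\beta s-2\beta^2/m-1 .$$

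Next, let $\gamma=\beta/m\le1/4$. The product of two standard Gaussians with correlation $s$ has the law of $\frac12\big((1+s)X^2-(1-s)X'^2\big)$, where $X,X'$ are independent standard Gaussians. Using $-\log(1-x)\le x+x^2$ for $x\le1/2$, we get
$$\mathbb E\,e^{\beta\langle\Gamma a,\Gamma b\rangle}=\big[(1-\gamma(1+s))(1+\gamma(1-s))\big]^{-m/2}\le e^{\beta s+2\beta^2/m}.$$
Since $\langle\hat a,\hat b\rangle\le\max(0,\langle\Gamma a,\Gamma b\rangle)$ and $s\ge0$, it follows that
$$\mathbb E\,e^{\beta\langle\hat a,\hat b\rangle}\le2e^{\beta s+2\beta^2/m}.$$

By Jensen's inequality, the expected score of the random model is at least $S(a,b)-4\beta^2/m-1-\log2$. Some $\Gamma$ attains at least this value. ∎

**Proof of Theorem 6.**

*Step 1: a cheap pairing.* Write $Z^{<j}=(Z^1,\dots,Z^{j-1})$ and
$$f_j=u_{Z^j},\qquad m_j=\mathbb E[f_j\mid Z^{<j}].$$
The conditioning does not include $Y$. Given $Z^{<j}$, draw $\tilde Z^j$ from the conditional law of $Z^j$, independently of everything else. Let $Q_j$ be the law of $(\tilde Z^j,Y)$.

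By invariance under reordering, $(Z^j,Y)\sim p$ for every $j$. Hence $Q_j$ has the same marginals as $p$. Moreover $\mathbb E_{Q_j}\langle u_Z,v_Y\rangle=\mathbb E\langle m_j,v_Y\rangle$, and data processing gives
$$I(Q_j)\le I(\tilde Z^j;Z^{<j})=I(Z^j;Z^{<j}).$$
Applying Lemma 4 to each $Q_j$ and averaging over $j$, we find
$$S(u,v)\le R+\frac\beta{\sqrt r}\,\mathbb E\langle\xi,v_Y\rangle,\qquad\xi=\frac1{\sqrt r}\sum_{j=1}^r(f_j-m_j).\tag{5}$$

*Step 2: stability.* Put $\delta=1-\mathbb E\langle\xi,v_Y\rangle$ and $\sigma^2=\frac1r\sum_j\|m_j\|^2$. The vectors $f_j-m_j$ are martingale differences and $|f_j|=1$, so $\|\xi\|^2=1-\sigma^2$. Therefore
$$\|\xi-v_Y\|^2+\sigma^2=2\delta .$$
Let $F=r^{-1/2}\sum_jf_j$. Then $\|F-\xi\|\le r^{-1/2}\sum_j\|m_j\|\le\sqrt r\,\sigma$. By Cauchy–Schwarz,
$$\|F-v_Y\|^2\le\big(\|\xi-v_Y\|+\sqrt r\,\sigma\big)^2\le2(r+1)\delta .$$

*Step 3: regrouping.* Given $Y=y$, the law of the partition dominates $\alpha$ times the uniform law. Lemma 2 with $g=u\circ y$ therefore gives
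$$\|F-v_Y\|^2\ge\tfrac34\,\alpha\,\mathcal E(u,v).$$
Thus $\delta\ge3\alpha\,\mathcal E/(8(r+1))\ge\alpha\,\mathcal E/(4r)$. Substituting in (5) proves (2).

*Step 4: a competitor.* Take orthonormal vectors $e_{i,w}$ for $i\in[k]$ and $w\in\mathcal Z_i$, and one more orthonormal vector $e_*$. Define the bag-of-words model
$$a_z=\frac1{\sqrt k}\sum_ie_{i,z_i},\qquad b_y=\frac1{\sqrt{kr}}\sum_i\ \sum_{w\in\{y_{i1},\dots,y_{ir}\}}e_{i,w}+\lambda_ye_*.\tag{6}$$
A repeated word is counted once, and $\lambda_y\ge0$ is chosen so that $|b_y|=1$. Then $\beta\langle a_z,b_y\rangle=hN(z,y)$, and $N=k$ on true pairs. Hence $S(a,b)=\beta/\sqrt r-\Delta(h)$.

By Lemma 5, every $\tau$-optimal model in $\mathbb R^d$ has
$$S(u,v)\ge\frac\beta{\sqrt r}-\Delta(h)-\frac{4\beta^2}{d-2}-2-\tau .\tag{7}$$
Comparing with (2) proves (3). ∎

**Proof of Theorem 7.** We work in $L^2(\pi;\mathbb R^d)$. Let $\Pi_i$ be conditional expectation given all words but the $i$-th. It is an orthogonal projection, and it is the Markov operator that redraws word $i$. Put
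$$L=\sum_i(I-\Pi_i),\qquad M=e^{-tL/2},\qquad\rho=e^{-t}.$$
Then $\mathbb E\langle u_Z,v_Y\rangle=\langle u,M^2v\rangle$. The operator $K_A$ is a product of the $\Pi_i$ with $i\in A$, and similarly for $K_B$. Define
$$\Phi=I-K_A-K_B,\qquad K=\tfrac12(K_A^*K_B+K_B^*K_A).$$

*Step 1: an operator inequality.* The sum $f-\Pi_ig=(f-\Pi_if)+\Pi_i(f-g)$ is orthogonal. By induction we get Sen's inequality
$$\|f-K_Af\|^2\le\sum_{i\in A}\|f-\Pi_if\|^2,$$
and likewise for $B$. Consequently
$$\begin{aligned}\|\Phi f\|^2&=\|f-K_Af\|^2+\|f-K_Bf\|^2-\|f\|^2+2\langle K_Af,K_Bf\rangle\\&\le\langle f,(L-I+2K)f\rangle .\end{aligned}\tag{8}$$

*Step 2: a cheap pairing.* Each of $K_A^*K_B$ and $K_B^*K_A$ redraws every word exactly once. Let $Y'$ be the result of such a sweep started at $Y\sim\pi$. Every intermediate state has law $\pi$. The chain rule, applied in the order of the sweep, gives
$$H(Y'\mid Y)=\sum_iH(Y_i\mid Y_{-i}).$$
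Thus $I(Y;Y')=R'$.

Let $Jf=\mathbb E_\pi f$, and let $Q$ be the coupling defined by the Markov operator $2t\,MKM+(1-2t)J$. By data processing and by convexity of mutual information for fixed marginals, $I(Q)\le2tR'\le R'$. Lemma 4 gives $S(u,v)\le R'+\beta\langle u,Gv\rangle$, where
$$G=M^2-2t\,MKM-(1-2t)J=2t\,M(I-K)M+(1-2t)(M^2-J).$$
The second expression shows that $G$ is positive semidefinite.

*Step 3: stability.* Applying (8) to $Mf$, we obtain
$$\langle f,Gf\rangle\le\big\langle f,e^{-tL}\big(I+t(L-I)\big)f\big\rangle-t\|\Phi Mf\|^2 .$$
For real $s$, the inequality $e^{-s}(1+s)\le1-(1-e^{-s/2})^2$ is equivalent to $1+s/2\le e^{s/2}$, so it holds. We use it with $s=t(x-1)$ for each eigenvalue $x$ of $L$, and get
$$\langle f,Gf\rangle\le\rho\|f\|^2-\|(M-\sqrt\rho)f\|^2-t\|\Phi Mf\|^2 .$$
Since $\Phi$ has operator norm at most $3$,
$$\begin{aligned}\rho\|\Phi f\|^2&\le\big(3\|(M-\sqrt\rho)f\|+\|\Phi Mf\|\big)^2\\&\le(9+1/t)\big(\|(M-\sqrt\rho)f\|^2+t\|\Phi Mf\|^2\big).\end{aligned}$$
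Now $2(9+1/t)\le11/t$, and $2\langle u,Gv\rangle\le\langle u,Gu\rangle+\langle v,Gv\rangle$. Therefore
$$S(u,v)\le R'+\beta\rho\Big(1-\frac t{11}\big(\|\Phi u\|^2+\|\Phi v\|^2\big)\Big).$$

*Step 4: a competitor.* Each word agrees in $Y$ and $Z$ with probability at least $\rho$. So the model (6) with $r=1$ has score at least $\beta\rho-\Delta(\beta/k)$. Lemma 5 now gives (4).

Finally, suppose that $\pi$ is a product. Then $\|\Phi f\|^2$ is the sum of $\|f_\emptyset\|^2$ and of $\|f_T\|^2$ over the sets $T$ that meet both $A$ and $B$. A set with $|T|\ge2$ meets both sides of a uniformly random split with probability at least $1/2$. Averaging (4) over splits proves the last claim. ∎

**Proof of Lemma 8.** Write $N=N_0+N_1$, where $N_0$ counts the matches of common words. Then
$$e^{hN_1(z,y)}=\sum_{T\subseteq[k]}(e^h-1)^{|T|}\,\mathbf 1\{\text{for all }i\in T,\ z_i\text{ is true of }y\text{ and is not common}\}.$$
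For fixed $z$ and a random image, the event has probability at most $e^bq^{|T|}$. For fixed $y$, there are at most $r^{|T|}$ admissible values of $z_T$. In both settings, the probability that a random caption contains given words is at most the probability that they are true of a random image. So the event then has probability at most $e^b(rq)^{|T|}$. In either case,
$$\log\mathbb E\,e^{hN_1}\le b+k\log(1+rqe^h)\le b+krqe^h.$$

For fixed $y$, the count $N_0$ is at most the number of factors in which a common word is true of $y$. For fixed $z$, it is at most the number of common words in $z$. Both bounds have expectation at most $\eta k$. ∎

**Proof of Corollary 9.** The array $(Z^1,\dots,Z^r)$ is obtained from the table by one of $(r!)^k$ rearrangements. Each of its values thus has probability at most $(r!)^ke^bn^{-kr}$. Its total correlation $rR$ is at most its divergence from the uniform distribution, so
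$$R\le b/r+k\log r.$$
Lemma 8 applies with $q=r/n$ and no common words. Since $h=\log(n/r^2)$, it gives $\Delta(h)\le b+k$.

We have $\frac12\log n\le h\le\log n$, so the bound on $\mathcal E$ follows from (3). If both terms tend to zero, then $n\to\infty$, and (7) shows that the optimal score is at least $(1-o(1))k\log n$. Lemma 4 with $Q=p$ gives $S\le I(Z;Y)\le k\log n$. ∎

**Proof of Proposition 10.** Let $n$ be large and $\beta=\frac12\log n$. Each factor has two disjoint sets of $n$ *ordinary* words, together with $n^4$ *names*. There are two kinds of image.

- With probability $1-\varepsilon$ the image is *plain*. Its six entries are independent and uniform in the first set of ordinary words of their factor.
- With probability $\varepsilon$ the image is *named*. The four entries of its first two columns are independent and uniform in the second set. The third entry of each row is the name that encodes these four entries.

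The three captions of a plain image are independent. A caption of a named image has entropy at most $4\log n+\log9$. Hence
$$R\le\log2+\varepsilon(8\beta+\log9)\le8\varepsilon\beta+3.$$
Each word is true of $Y$ with probability at most $3/n$. So, given either member of an unrelated pair, a match has probability at most $18/n$. This gives $\Delta(h)\le18e^\beta/n\le1$ for large $n$.

*A lower bound on the optimal score.* Define $b_y$ as in (6) from the ordinary words of $y$, using $r=3$ for plain images and $r=2$ for named images, and with a separate vector $e_*$ for each image. If $z$ contains no name, define $a_z$ as in (6). If $z$ contains the name of $y$, set $a_z=b_y$. Captions of probability zero do not affect the score and can be defined as in (6).

Given either member of an unrelated pair, the inner product is nonzero with probability at most $18/n$. By Lemma 5, the optimal score in dimension $d\ge\beta^2+2$ is therefore at least $\beta x^*-O(1)$, where
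$$x^*=\frac{1-\varepsilon}{\sqrt3}+\frac\varepsilon9\Big(\frac4{\sqrt2}+5\Big).$$

*An upper bound.* Let $(u,v)$ be optimal. Apply Lemma 4 to the coupling that makes caption and image independent given the kind of image. Its information is at most $\log2$. Put $w_Y=v_Y-\mathbb E[v_Y\mid\text{kind}]$, which has mean zero and mean square at most $1$ within each kind.

Let $x$ be the mean of $\langle u_Z,w_Y\rangle$ over plain images. Let $x_{oo},x_{on},x_{no},x_{nn}$ be its means over named images, according to whether each of the two words is ordinary or a name. Then
$$S(u,v)\le\log2+\beta\Big((1-\varepsilon)x+\frac\varepsilon9\big(4x_{oo}+2x_{on}+2x_{no}+x_{nn}\big)\Big).$$

The average of the embeddings of $m$ independent captions has variance at most $1/m$. By Cauchy–Schwarz, $x\le1/\sqrt3$ and $x_{oo}\le1/\sqrt2$, and the other three means are at most $1$. Comparison with the lower bound forces $x_{on},x_{no}\ge1-O(1/(\varepsilon\beta))$. Hence, as $n\to\infty$,
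$$x_{on}+x_{no}-x_{nn}-x_{oo}\ge1-1/\sqrt2-o(1).\tag{9}$$

*The defect.* Let $\psi(c)=\psi_0(c_1)\psi_0(c_2)$ with $\psi_0=(\frac32,\frac32,-3)$. This function has norm $9/2$ and is orthogonal to all decomposable functions on $[3]^2$. The left-hand side of (9) equals
$$-\mathbb E\big[\big\langle\mathbb E_c\,\psi(c)u_{Y(c)},\,w_Y\big\rangle\ \big|\ \text{named}\big]\ \le\ \tfrac92\,\mathbb E[D(u\circ Y)\mid\text{named}]^{1/2}.$$
Since $\big(\tfrac29(1-1/\sqrt2)\big)^2>1/300$, the claim follows for large $n$. ∎
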